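# The Exact Cost of Double Differencing in Satellite-Based Field Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Satellite positioning networks learn the ionosphere from double differences, which cancel the receiver and satellite clocks. We ask how much accuracy this cancellation costs and how many satellites keep the cost bounded. We study a Sobolev field on a flat layer, observed in white noise. The receiver–satellite links form an infinite electrical network. For every geometry, we prove that the asymptotic minimax risk is at least Pinsker's formula with the noise variance replaced by the integrated effective resistance to infinity. For wide receiver regions we give a three-step linear estimator that attains this bound in two cases. With the usual $\pm1$ double-difference matrix it does so for almost every placement of six or more satellites, whereas five satellites never reach the rate available with known clocks. With generic known obliquity factors, four satellites suffice. Finally, with the $\pm1$ matrix and almost every placement, Matérn Gaussian process regression loses a power of the sample size under every deterministic tuning.

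## 1 Introduction

Centimeter-level positioning depends on an accurate map of the ionospheric delay. A receiver does not observe this delay alone, because each measurement also contains a receiver clock and a satellite clock. The standard remedy is to subtract across two receivers and two satellites. Lin et al. [1] fit a Gaussian process (GP) to these double differences by minimizing
$$\|A\boldsymbol f-\boldsymbol y\|^2+\lambda\,\boldsymbol f^\top \mathsf K^{-1}\boldsymbol f ,$$
where $\mathsf K$ is the kernel matrix and each row of $A$ has two entries $1$ and two entries $-1$. Their theory concerns outliers under an isotropic random design, so it does not describe the information lost through $A$.

In this work, we determine that loss. Counting equations suggests that it is small: a receiver that sees $K$ satellites supplies $K$ measurements and adds one unknown clock. This count is misleading. A wave that nearly repeats itself between the pierce points of each receiver is almost entirely absorbed by the clocks, and such waves occur at arbitrarily high frequencies.

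The right description is electrical. Join each receiver to its $K$ pierce points by conductances equal to the precisions of the links. Let $R(x)$ be the effective resistance from the pierce point $x$ to infinity. In the two cases described in the abstract, we prove that the minimax risk for a $\beta$-smooth planar field at receiver density $n$ is
$$(C_*+o(1))\left(\frac1n\int R(x)\,dx\right)^{\beta/(\beta+1)},$$
where $C_*$ is Pinsker's constant. Although the network lies in a bounded planar region, its components grow at most like $\mathbb Z^{K-3}$. The threshold of six satellites is thus Pólya's threshold between recurrence and transience.

Section 2 reviews earlier work. Section 3 presents the model and the algorithm, and Section 4 proves the main theorem. Section 5 compares the optimal risk with that of GP regression. Section 6 concludes.

## 2 Related Work

GP models for differenced ionospheric data appear in [1] and, in radio astronomy, in [2]. The same structure arises when an imaging array is calibrated from shifted exposures. Arendt, Fixsen and Moseley [3] rank shift patterns numerically and observe that long chains of comparisons increase the error.

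For finitely many unknowns, it is well known that the least-squares variance from relative measurements is an effective resistance. Karp et al. [4] used this fact for clock synchronization. Barooah and Hespanha [5] extended it to infinite graphs and found linear, logarithmic and bounded error growth in dimensions one, two and three. Jochmans and Weidner [6] study two-way fixed effects through the graph Laplacian. We take the electrical viewpoint from these works. In our problem the graph has uncountably many components, which are coupled through the smoothness of the field.

The exact minimax constant over Sobolev balls is due to Pinsker [7], whose filter and Gaussian prior we adapt. Efromovich and Pinsker [8] showed that independent heteroscedastic noise enters through its integrated variance. Cavalier and Tsybakov [9] treat inverse problems that are diagonal in the basis defining the smoothness class. Small divisors appear in periodic boxcar deconvolution, where Johnstone and Raimondo [10] found the rates for one channel and [11, 12] gave upper bounds for several.

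Compared with these works, our domain is bounded, the field is not periodic, and the Fourier basis does not diagonalize the operator. To our knowledge, neither the exact risk nor the required number of satellites was known.

## 3 Our Model and Algorithm

Subsection 3.1 defines the observations and their network. Subsection 3.2 gives the estimator.

### 3.1 Double-Difference Network

Receivers fill a bounded open set $\Omega\subset\mathbb R^d$ whose boundary has measure zero. The physical case is $d=2$. Rays to a distant satellite are parallel, so the ray from $r$ to satellite $j$ pierces the layer at $r+s_j$, for $j=0,\dots,K-1$. We take $s_0=0$ and assume that $s_1,\dots,s_d$ is a basis. Put
$$q=K-d-1,\qquad U=\bigcup_j(\Omega+s_j).$$
We use the customary white-noise idealization of regression:
$$Y_j(r)=m_jf(r+s_j)+a(r)+b_j+n^{-1/2}\xi_j(r),\qquad r\in\Omega. \tag{1}$$
The clocks $a\in L^2(\Omega)$ and $b\in\mathbb R^K$ are unknown and unrestricted. The gains $m_j>0$ are known obliquity factors. Equal gains correspond to the $\pm1$ matrix of [1]. The kernel in [1] also uses the viewing angles, while our field depends on position only.

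The noise $\xi$ is standard on the Hilbert space $\mathcal H$ with squared norm $\sum_j\int_\Omega w_jg_j^2$. The known precisions $w_j(r)>0$ distinguish clean links from noisy ones. They take finitely many values and are locally constant outside a closed null set. Write $W=\sum_jw_j$.

Let $Sf$ be the projection of $(m_jf(\cdot+s_j))_j$ orthogonally to the receiver clocks. Let $Af$ be its projection orthogonally to all clocks. These are the single- and double-difference operators from $L^2(U)$ to $\mathcal H$. We have $\|Af\|\le\|Sf\|$, and $S-A$ has finite rank. The double-differenced data are
$$Z=Af+n^{-1/2}\xi',$$
where $\xi'$ is the projected noise.

Let $\mathcal N$ be the space of affine functions annihilated by $A$. It contains all affine functions if the gains are equal, and only the constants otherwise. Let $\Pi$ project $L^2(U)$ onto $\mathcal N^\perp$. For $\beta,L>0$ define
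$$\mathcal F=\Big\{f:\ \|f\|_{H^\beta}^2=(2\pi)^{-d}\!\int(1+|\omega|^2)^\beta|\mathscr Ff(\omega)|^2d\omega\le L^2\Big\},$$
$$\mathcal R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F,\,a,\,b}\mathbb E\|\Pi(\hat f-f)\|^2 .$$
Here $\mathscr F$ is the Fourier transform on $\mathbb R^d$, and the infimum is over all estimators based on $Y$. Pinsker's formula is
$$\Phi(v)=\min_{N>0}\{L^2N^{-2\beta}+\kappa vN^d\}=C_*v^\gamma, \tag{2}$$
where
$$\gamma=\frac{2\beta}{2\beta+d},\qquad \kappa=(2\pi)^{-d}\!\int(1-|\omega|^\beta)_+^2d\omega,\qquad C_*=\Big(\frac\kappa\gamma\Big)^\gamma\Big(\frac{L^2}{1-\gamma}\Big)^{1-\gamma}.$$
With known clocks the minimax rate is $n^{-\gamma}$.

To define the network, note that $\|Sf\|^2=\int_\Omega\mathcal E_r(f)\,dr$, where
$$\mathcal E_r(f)=\sum_{j<l}\frac{w_j(r)w_l(r)}{W(r)}\big(m_jf(r+s_j)-m_lf(r+s_l)\big)^2.$$
For a finitely supported function $u$ on $U$, replace the integral by a sum:
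$$\mathcal E(u)=\sum_{r\in\Omega}\mathcal E_r(u)=\sum_{x,y}\Delta(x,y)u(x)u(y).$$
The symmetric matrix $\Delta$ vanishes unless $y-x=s_l-s_j$ for some $j,l$. Each function $x\mapsto\Delta(x,x+z)$ takes finitely many values and is locally constant outside a closed null set. Acting on $L^2(U)$, this matrix is $S^*S$. With $\eta=(\sum_jm_j^2\max w_j)^{-1}$, we have $0\le\eta\Delta\le I$ on both $L^2(U)$ and $\ell^2(U)$. Define
$$R(x)=\sup_{u\text{ finitely supported}}\{2u(x)-\mathcal E(u)\},\qquad V=\int_UR(x)\,dx\in(0,\infty]. \tag{3}$$
For unit gains, $\mathcal E$ is the energy of the network in Section 1, minimized over the receiver potentials. By Dirichlet's principle [13], $R(x)$ is then the effective resistance from $x$ to infinity.

### 3.2 Split-Retrain-Filter Algorithm

Let $\Gamma$ be the lattice generated by $s_1,\dots,s_d$, and let $Q=\{\sum_{j=1}^du_js_j:|u_j|<1\}$. We call $\Omega$ *wide* if the following two conditions hold.

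- **(W1)** For some $t$, the set $tQ$ contains every $Q+s_j$, and its closure lies in $\Omega$.
- **(W2)** Any two points of $\Omega$ that differ by an element of $\Gamma$ are joined in $\Omega$ by steps $\pm s_1,\dots,\pm s_d$.

Every sufficiently large ball about the origin is wide. Indeed, outside a fixed multiple of $Q$ some step decreases $|r|$, and every multiple of $Q$ satisfies (W2).

We consider two cases.

- **Case I.** The gains are equal, $K\ge d+4$, and $(s_{d+1},\dots,s_{K-1})$ lies outside a Lebesgue-null set that depends only on $s_1,\dots,s_d$.
- **Case II.** No affine function $\psi$ satisfies $\psi(s_j)=\log m_j$ for all $j$. This is possible as soon as $K\ge d+2$.

The difficulty in Case I comes from the waves $e_k(\sum_{j\le d}u_js_j)=\exp(2\pi i\,k\cdot u)$, $k\in\mathbb Z^d$. Let $\alpha_1,\dots,\alpha_q$ be the coordinate vectors of $s_{d+1},\dots,s_{K-1}$ in the basis $s_1,\dots,s_d$. Put
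$$\sigma(\theta)=\sum_{i=1}^q4\sin^2(\pi\theta_i),\qquad \sigma_k=\sigma(k\cdot\alpha_1,\dots,k\cdot\alpha_q).$$
With equal gains, $\|Se_k\|^2\le C\sigma_k$, which can be arbitrarily small. The algorithm first estimates these waves separately. It then reduces the remaining variance by Landweber iteration and applies a smoothed Pinsker filter.

Given $\varepsilon>0$, choose an even kernel $h$ such that $\mathscr Fh\in C_c^\infty$ equals $1$ near the origin and
$$0\le1-\mathscr Fh(\omega)\le\min(1,|\omega|^\beta),\qquad \|h\|_2^2\le\kappa+\varepsilon.$$
Such a kernel is obtained by approximating $\min(1,|\omega|^\beta)$ smoothly from below. Write $h_N=N^dh(N\cdot)$.

Cut $U$ into cells by a grid of mesh $1/M$. Let $P_M$ project orthogonally onto functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cell. Let $U_\partial$ be the union of the cells that come within distance $\delta$ of $\partial U$.

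> **Algorithm 1: Split-Retrain-Filter**
>
> **Require:** data $Z$; the operator $B$ and estimator $\hat\rho$ of Lemma 3; parameters $T,N,M,\delta$.
>
> 1. Split: $f^{(0)}=BZ+\hat\rho$.
> 2. Retrain: $f^{(t+1)}=f^{(t)}+\eta A^*(Z-Af^{(t)})$ for $0\le t<T$.
> 3. Filter: $\hat f=h_N*(1_Uf^{(T)})$ on $U\setminus U_\partial$, and $\hat f=P_Mf^{(0)}$ on $U_\partial$.
>
> **Output:** $\hat f$.

**Remark 1.** The iterates contain white noise and are generalized random fields. Step 3 applies Hilbert–Schmidt operators, so the output lies in $L^2(U)$. It is linear in $Z$, and its law does not depend on the clocks.

## 4 Theoretical Analysis

Theorem 4 gives the exact risk and rests on three lemmas. Constants $c,C$ never depend on $n$ or $f$.

We begin with the obstruction for few satellites, proved in Appendix A.

**Lemma 1.** *If the gains are equal and $K\le d+3$, then $R(x)=\infty$ for all $x\in U$.*

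To turn resistance into a statistical lower bound, we need finite pieces of the network that can carry smooth functions. Appendix B constructs them.

**Lemma 2.** *For every $V'<V$ there are finitely many open cubes $O_i$, finite sets $F_i\subset\mathbb R^d$, and positive definite matrices $\Lambda_i$ indexed by $F_i$, with the following properties.*

1. *The cubes $O_i+z$, over all $i$ and $z\in F_i$, are disjoint subsets of $U$.*
2. *For $g\in L^2(O_i)$ and $v\in\mathbb R^{F_i}$, we have $\|S\sum_zv_zg(\cdot-z)\|^2\le v^\top\Lambda_iv\,\|g\|^2$.*
3. *$\sum_i|O_i|\operatorname{tr}\Lambda_i^{-1}>V'$.*

On each piece, the eigenvectors of $\Lambda_i$ act across the cubes, while a Fourier basis acts inside them. This lets us control information and smoothness at the same time. For the upper bound we use the following decomposition, proved in Appendix C.

**Lemma 3.** *Let $\Omega$ be wide, and assume Case I or Case II. For every $\varepsilon>0$ there are bounded linear maps $B:\mathcal H\to L^2(U)$, $\rho:L^2(U)\to L^2(U)$ and $\ell:L^2(U)\to\mathcal N$, independent of $n$, such that*
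$$f=BAf+\rho f+\ell f.$$
*There are also estimators $\hat\rho$, linear in $Z$, with $\limsup_nn^\gamma\sup_{f\in\mathcal F}\mathbb E\|\hat\rho-\rho f\|^2\le\varepsilon$.*

Thus the part of the field that cannot be inverted stably is cheap to estimate. The norm of $B$ may be very large, and the retraining step removes its effect.

**Theorem 4.**

1. *For every geometry and all gains, $\liminf_nn^\gamma\mathcal R_n\ge C_*V^\gamma$.*
2. *If $\Omega$ is wide and Case I or Case II holds, then $V<\infty$ and*
$$\mathcal R_n=(1+o(1))\,C_*\Big(\frac1n\int_UR(x)\,dx\Big)^\gamma .$$
*With suitable parameters, Algorithm 1 attains this risk up to any prescribed factor greater than one.*
3. *If the gains are equal and $K\le d+3$, then $n^\gamma\mathcal R_n\to\infty$ for every geometry.*

*Proof.* Part 3 follows from part 1 and Lemma 1.

**Lower bound.** Fix $0<V'<V$ and apply Lemma 2. Choose $l_i$ slightly smaller than the side of $O_i$, so that
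$$V_1=\sum_il_i^d\operatorname{tr}\Lambda_i^{-1}>V'.$$
Choose $\chi_i\in C_c^\infty(O_i)$ with $\sum_{z\in l_i\mathbb Z^d}\chi_i^2(\cdot+z)=1$. Let $t_{i,k}$, $k\in\mathbb Z^d$, be the real trigonometric basis of period $l_i$, orthonormal over one period. The functions $\chi_it_{i,k}$ are then orthonormal in $L^2(O_i)$.

Let $v$ run over an orthonormal eigenbasis of $\Lambda_i$. For $\nu=(i,v,k)$, let $\mu_\nu$ be the eigenvalue of $v$, and put
$$\phi_\nu=\sum_{z\in F_i}v_z\,(\chi_it_{i,k})(\cdot-z),\qquad \omega_\nu=2\pi|k|/l_i.$$
The $\phi_\nu$ are orthonormal in $L^2(U)$, and $\|S\phi_\nu\|^2\le\mu_\nu$. Leibniz's rule at even integer orders, followed by interpolation with $L^2$, gives
$$\|\phi_\nu\|_{H^\beta}\le(1+o(1))\omega_\nu^\beta\quad(\omega_\nu\to\infty),\qquad \Big\|\sum_{\omega_\nu\le N}c_\nu\phi_\nu\Big\|_{H^\beta}\le CN^\beta|c|\quad(N\ge1). \tag{4}$$
For Riemann integrable $F$ of compact support, counting lattice points gives
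$$N^{-d}\sum_\nu\mu_\nu^{-1}F(\omega_\nu/N)\longrightarrow V_1(2\pi)^{-d}\int F(|\omega|)\,d\omega. \tag{5}$$
Polar coordinates give
$$\int_{|\omega|<1}\frac{|\omega|^\beta-|\omega|^{2\beta}}{(2\pi)^d}\,d\omega=\frac{d\kappa}{2\beta},\qquad \int_{|\omega|<1}\frac{1-|\omega|^\beta}{(2\pi)^d}\,d\omega=\frac\kappa\gamma. \tag{6}$$

Let $N$ attain the minimum in (2) for $v=V_1/n$. Then
$$L^2=\frac{d\kappa}{2\beta}\frac{V_1N^{2\beta+d}}n,\qquad \Phi(V_1/n)=\frac\kappa\gamma\frac{V_1N^d}n.$$
Fix $0<\varepsilon<1$. Draw $f=\sum_{\varepsilon N\le\omega_\nu<N}\theta_\nu\phi_\nu$ with independent centered Gaussian coefficients of variances
$$\tau_\nu^2=\frac{(N/\omega_\nu)^\beta-1}{n\mu_\nu}\le\frac Cn.$$
By (4)–(6), $\limsup_n\mathbb E\|f\|_{H^\beta}^2<L^2$. The inequality is strict because frequencies below $\varepsilon N$ are omitted. By (4), $\|f\|_{H^\beta}$ is a Lipschitz function of the standardized coefficients, with constant $CN^\beta n^{-1/2}\le CN^{-d/2}$. Gaussian concentration yields $\mathbb P(f\notin\mathcal F)\le e^{-cN^d}$ for large $n$.

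Choose the clocks $b=0$ and $a=-W^{-1}\sum_jw_jm_jf(\cdot+s_j)$. Then $Y=Sf+n^{-1/2}\xi$. The posterior covariance of $\theta$ is
$$\Sigma=\big(\operatorname{diag}(\tau_\nu^{-2})+nJ\big)^{-1},\qquad J_{\nu\nu'}=\langle S\phi_\nu,S\phi_{\nu'}\rangle.$$
We have $\|\Sigma\|\le C/n$. Every positive definite matrix $X$ satisfies $(X^{-1})_{\nu\nu}\ge1/X_{\nu\nu}$. Since $\Pi$ removes at most $d+1$ dimensions, the Bayes risk is at least
$$\operatorname{tr}\Sigma-\frac Cn\ \ge\sum_{\varepsilon N\le\omega_\nu<N}\frac{1-(\omega_\nu/N)^\beta}{n\mu_\nu}-\frac Cn=\big(1-O(\varepsilon^d)+o(1)\big)\Phi(V_1/n),$$
by (5) and (6).

In bounding $\mathcal R_n$ we may assume $\|\Pi\hat f\|\le L$, because projection onto this ball does not increase the loss on $\mathcal F$. The event $f\notin\mathcal F$ then contributes at most $Ce^{-cN^d}$ to the average risk, by Cauchy–Schwarz. Letting $n\to\infty$, then $\varepsilon\to0$ and $V'\uparrow V$, proves part 1.

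**Upper bound.** Fix $\varepsilon>0$ and apply Lemma 3. Put $g=f-\ell f$ and $\zeta=\hat\rho-\rho f$. Then $Ag=Af$, the loss is at most $\|\hat f-g\|_{L^2(U)}^2$, and
$$f^{(0)}-g=n^{-1/2}B\xi'+\zeta.$$

*The boundary layer.* Standard piecewise polynomial approximation gives $\|P_Mg-g\|\le CM^{-\beta}$ on $\mathcal F$. Hence, on any union $U'$ of $n'$ cells,
$$\mathbb E\|P_Mf^{(0)}-g\|_{L^2(U')}^2\le C\big(M^{-2\beta}+\|B\|^2n'/n+\mathbb E\|\zeta\|^2\big), \tag{7}$$
where $C$ does not depend on $\varepsilon$. Take $M=(n^\gamma/\varepsilon)^{1/(2\beta)}$. With $U'=U$, (7) shows that $\mathcal R_n=O(n^{-\gamma})$. Part 1 therefore implies $V<\infty$.

For large $M$, the number of cells in $U_\partial$ is at most $M^d$ times the volume of the $2\delta$-neighborhood of $\partial U$. This volume tends to zero with $\delta$. We can therefore fix $\delta$ so that $U_\partial$ contributes at most $C\varepsilon n^{-\gamma}$ to the risk for large $n$.

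*The variance in the interior.* Define
$$X=I-\eta A^*A,\qquad \tilde G=\eta\sum_{t<T}X^t,\qquad G=\eta\sum_{t<T}(I-\eta\Delta)^t.$$
Step 2 gives
$$f^{(T)}-g=n^{-1/2}(\tilde GA^*+X^TB)\xi'+X^T\zeta. \tag{8}$$
Since $0\le X\le I$,
$$\tilde GA^*A\tilde G=\tilde G(I-X^T)\le\tilde G,\qquad X^{2T}\le\tilde G/(\eta T).$$
Let $H\phi=h_N*(1_U\phi)$, a contraction from $L^2(U)$ to $L^2(\mathbb R^d)$. The triangle inequality for the Hilbert–Schmidt norm gives
$$\mathbb E\|H(\tilde GA^*+X^TB)\xi'\|^2\le\Big(1+\frac{\|B\|}{\sqrt{\eta T}}\Big)^2\operatorname{tr}(H\tilde GH^*). \tag{9}$$
Fix $T$ so that the prefactor is at most $1+\varepsilon$.

The operator $\tilde G-G$ has finite rank, so replacing $\tilde G$ by $G$ changes the trace by $O(1)$. The entries $G(x,x+z)$ are bounded and vanish outside a finite set of shifts $z$. By Fubini's theorem,
$$\operatorname{tr}(HGH^*)=\sum_zN^d(h*h)(Nz)\int_UG(x,x+z)\,dx=N^d\Big(\|h\|_2^2\int_UG(x,x)\,dx+o(1)\Big). \tag{10}$$
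The function $u=G(\cdot,x)$ is finitely supported. On $\ell^2(U)$ we have $G\Delta G\le G$, so $\mathcal E(u)\le u(x)$. By (3),
$$G(x,x)=u(x)\le2u(x)-\mathcal E(u)\le R(x).$$
Thus the right side of (9) is at most $(1+\varepsilon)(\kappa+\varepsilon)(V+o(1))N^d$.

*The bias in the interior.* Extend $\ell f$ affinely to $\mathbb R^d$. Convolution with $h_N$ preserves affine functions, so
$$Hg-g=(h_N*f-f)-h_N*(1_{U^c}g).$$
The first term has norm at most $LN^{-\beta}$. Points of $U\setminus U_\partial$ are at distance at least $\delta$ from $U^c$, and $h$ is a Schwartz function. The second term is therefore smaller there than every power of $N^{-1}$, uniformly on $\mathcal F$.

Let $N$ attain the minimum in (2) for $v=V/n$. The bias and the centered noise in (8) together contribute at most $(1+C\varepsilon+o(1))\Phi(V/n)$. The remaining term has norm at most $\|\zeta\|$. Adding the boundary layer, we obtain
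$$\limsup_nn^\gamma\sup_{f\in\mathcal F}\mathbb E\|\Pi(\hat f-f)\|^2\le\Big(\sqrt{(1+C\varepsilon)C_*V^\gamma}+\sqrt\varepsilon\Big)^2+C\varepsilon.$$
Since $\varepsilon$ is arbitrary, part 2 follows. ∎

For a planar layer, Theorem 4 gives a threshold of six satellites with equal gains and four in Case II. Three never suffice. Indeed, when $K=d+1$ some affine $\psi$ interpolates the $\log m_j$, and $S(e^{-\psi}g)=0$ for every $\Gamma$-periodic $g$.

With equal gains, the loss at four satellites is polynomial. Let $q\ge1$, take $\chi\in C_c^\infty$ equal to $1$ on $U$, and put $f_k=\chi\operatorname{Re}e_k$. For every $N\ge1$, Dirichlet's pigeonhole argument gives $k$ with $0<|k|_\infty\le N$ and $\sigma_k\le CN^{-2d/q}$. Consequently,
$$\|f_k\|_{H^\beta}\le CN^\beta,\qquad \|Sf_k\|\le CN^{-d/q},\qquad \|\Pi f_k\|\ge c. \tag{11}$$
The last bound holds because no such $f_k$ is affine on $U$, and $\|\Pi f_k\|^2\to|U|/2$ as $|k|\to\infty$. Set $n=N^{2\beta+2d/q}$. With the clocks chosen as in the proof, the hypotheses $0$ and $cN^{-\beta}f_k$ have bounded Kullback–Leibler divergence. The two-point bound gives
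$$\mathcal R_n\ge c\,n^{-\beta/(\beta+d/q)}.$$

Two design rules follow for wide planar regions.

- **Keep noisy satellites.** With equal gains, four clean satellites have risk at least $cn^{-\beta/(\beta+2)}$. For almost every geometry, two further satellites of arbitrarily small fixed precision improve the rate to $n^{-\beta/(\beta+1)}$. Recycling noisy links, as advocated in [1], can therefore change the exponent.
- **Use the obliquity factors.** For a flat layer at height $h_0$, they are $m_j=(1+|s_j-s_*|^2/h_0^2)^{1/2}$, where $s_*$ is the offset of the zenith. The logarithm of this function is analytic and not affine, so Case II holds for almost every placement of four satellites. However, for $K\le5$ and fixed offsets, $V\to\infty$ as the gains approach a common value. This follows from Lemma 1, Fatou's lemma and the lower semicontinuity of (3) in the gains.

## 5 Comparison with Gaussian Process Regression

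We now examine the GP objective with a Matérn kernel of Sobolev order $p>d/2$, inverse length scale $\vartheta>0$ and penalty $\lambda>0$:
$$\hat f_{\lambda,\vartheta}=\underset{g\in H^p}{\operatorname{argmin}}\ \|Ag\|^2-2\langle Z,Ag\rangle+\|g\|_*^2,\qquad \|g\|_*^2=\frac{\lambda}{(2\pi)^d}\int(\vartheta^2+|\omega|^2)^p|\mathscr Fg|^2.$$
In direct regression, a sufficiently smooth Matérn kernel with a tuned penalty is rate optimal; see, for example, [14]. This fails for double differences. A penalty weak enough to retain the waves (11) admits too much noise at other frequencies.

**Theorem 5.** *Let the gains be equal and $K\ge d+2$. For almost every $(s_{d+1},\dots,s_{K-1})$ and every $p>d/2$,*
$$\inf_{\lambda,\vartheta>0}\ \sup_{f\in\mathcal F}\mathbb E\|\Pi(\hat f_{\lambda,\vartheta}-f)\|^2\ \ge\ n^{-\frac{2\beta}{2\beta+d+d^2/(pq)}-o(1)}.$$

*Proof.* Define $N$ by $n=N^{2\beta+d+d^2/(pq)}$, and take $k$ as in (11). When the $\alpha_i$ are uniform modulo one, $\mathbb P(\sigma_{k'}<t)\le Ct^{q/2}$ for each $k'\ne0$. By Borel–Cantelli, almost every geometry satisfies $\sigma_{k'}\ge c_\varepsilon|k'|^{-2d/q-\varepsilon}$ for all $k'\neq0$ and $\varepsilon>0$. Hence $|k|=N^{1-o(1)}$. We show that the risk is at least $N^{-2\beta-o(1)}$, uniformly in the tuning.

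*Strong penalty.* Suppose that $\lambda\max(\vartheta,|k|)^{2p}\ge N^{-2d/q}\log N$. Take $f=cN^{-\beta}f_k\in\mathcal F$. The mean $\bar g$ of the estimator minimizes $\|A(g-f)\|^2+\|g\|_*^2$. Comparison with $g=0$ gives $\|\bar g\|_*\le CN^{-\beta-d/q}$.

Let $\omega$ be the angular frequency of $e_k$, so that $|\omega|\asymp|k|$. Fix a nonzero $\chi_0\ge0$ in $C_c^\infty(U)$, and put
$$\phi=|\omega|^{-2\lceil p\rceil}(-\nabla^2)^{\lceil p\rceil}(\chi_0\operatorname{Re}e_k).$$
Then $\|\phi\|\le C$. Integration by parts gives $\phi\perp\mathcal N$ and $\langle f_k,\phi\rangle=\int\chi_0(\operatorname{Re}e_k)^2\ge c$. By Plancherel's theorem, the norm of $\phi$ dual to $\|\cdot\|_*$ is at most $C\lambda^{-1/2}\max(\vartheta,|k|)^{-p}$. Therefore
$$|\langle\bar g,\phi\rangle|\le CN^{-\beta}/\sqrt{\log N},\qquad \langle f,\phi\rangle\ge cN^{-\beta}.$$
The squared bias is at least $cN^{-2\beta}$.

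*Weak penalty.* Otherwise, put
$$M=|k|(N^{2d/q}/\log N)^{1/(2p)}=N^{1+d/(pq)-o(1)}.$$
For large $n$ we have $\lambda M^{2p}\le1$ and $\lambda\vartheta^{2p}\le1$. Fix a cube $O\subset\Omega$ of diameter less than $|s_1|$. Place in it at least $cM^d$ disjoint copies of a smooth mean-zero bump at scale $1/M$. Every $g$ in their span satisfies $\|g\|_*\le C\|g\|$.

On $O$, the function $(Ag)_1-(Ag)_0$ equals $-m_0g$ plus a constant. Since $g$ has mean zero, $\|Ag\|\ge c\|g\|$. Thus $A:(H^p,\|\cdot\|_*)\to\mathcal H$ has at least $cM^d$ singular values $\varsigma_i\ge c$. Since $\|Ag\|\le C\|\Pi g\|$ for all $g$, the variance of $\Pi\hat f_{\lambda,\vartheta}$ is at least
$$\frac cn\sum_i\Big(\frac{\varsigma_i^2}{1+\varsigma_i^2}\Big)^2\ge\frac{cM^d}n=N^{-2\beta-o(1)}.\qquad∎$$

For example, take six generic satellites, a wide planar region and $p=\beta=2$. Algorithm 1 has risk of order $n^{-2/3}$, while the Matérn estimator has worst-case risk at least $n^{-3/5-o(1)}$. Theorem 5 does not cover data-dependent tuning or the Gaussian kernel used in [1].

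## 6 Conclusion

We identified the cost of unknown clocks as an integrated effective resistance. On wide planar regions it determines the exact asymptotic minimax risk for six or more generic satellites with equal gains, and for four or more with generic gains. With equal gains, five satellites cannot reach the known-clock rate, and Matérn regression generically misses it with any fixed number of satellites.

These results are asymptotic and concern the flat-layer white-noise model. A regional network need not be wide. The lower bounds still apply to it, but we have not determined when they are attained.

## Appendix A: Proof of Lemma 1

With equal gains, $\mathcal E$ is the Dirichlet energy of a graph on $U$ with bounded degrees and conductances. A point within graph distance $t\ge1$ of $x$ has the form $x+\sum_{j\ge1}z_js_j$, with integers $|z_j|\le t$. Once the last $q$ coefficients are fixed, boundedness of $U$ leaves at most $C$ choices for the first $d$. The ball of radius $t$ therefore has at most $Ct^q\le Ct^2$ points.

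Use the classical logarithmic cutoff
$$u(y)=\Big(1-\frac{\log(1+\operatorname{dist}(x,y))}{\log T}\Big)_+.$$
Then $u(x)=1$, and summing over dyadic annuli gives
$$\mathcal E(u)\le\frac C{\log^2T}\sum_{\operatorname{dist}(x,y)\le T}(1+\operatorname{dist}(x,y))^{-2}\le\frac C{\log T}.$$
Inserting a suitable multiple of $u$ in (3) gives $R(x)\ge c\log T$ for all large $T$. ∎

## Appendix B: Proof of Lemma 2

We use Weiss's theorem (see [15]): the orbit relation of a Borel action of $\mathbb Z^m$ on a standard Borel space is an increasing union of Borel equivalence relations with finite classes.

Apply it to translations by $\mathbb G=\sum_j\mathbb Zs_j$. Let $F_t(x)$ be the class of $x\in U$ in the $t$-th relation, intersected with $U$. These finite sets increase to $U\cap(x+\mathbb G)$. Write $\Delta_F$ for the principal submatrix of $\Delta$ on $F$. Then
$$R_t(x):=(\Delta_{F_t(x)}+t^{-1}I)^{-1}(x,x)=\max_{\operatorname{supp}u\subset F_t(x)}\{2u(x)-\mathcal E(u)-t^{-1}|u|^2\}.$$
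The matrix $\Delta$ does not couple distinct cosets of $\mathbb G$, so $R_t\uparrow R$. In particular, $R$ is measurable. Fix $t$ with $\int_UR_t>V'$.

Write each class as $y+F$, where $y$ is its lexicographically least point. Sort the points $y$ according to the set $F$ and the matrix $(\Delta(y+z,y+z'))_{z,z'\in F}$. This produces countably many Borel sets $X_i$, with associated sets $F_i$ and matrices $\Delta_i$. The sets $X_i+z$, $z\in F_i$, partition $U$. With $\Lambda_i=\Delta_i+t^{-1}I$,
$$\sum_i|X_i|\operatorname{tr}\Lambda_i^{-1}=\int_UR_t>V'.$$

Keep finitely many indices and replace each $X_i$ by a compact subset, while preserving the strict inequality. These subsets can avoid the null sets on which the relevant entries of $\Delta$ are not locally constant. The sets $X_i+z$ are now disjoint compact subsets of the open set $U$.

For each $i$, take the open cubes of a fine grid that meet $X_i$, and give each the data $(F_i,\Lambda_i)$. Their total volume is at least $|X_i|$, which gives property 3. For a small enough mesh, property 1 holds and the matrix equals $\Delta_i$ throughout each cube.

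Finally, make the diameter of the cubes smaller than every nonzero value of $|z-z'+s_l-s_j|$ with $z,z'\in F_i$. For $y,y'$ in the same cube, $\Delta(y+z,y'+z')$ then vanishes unless $y=y'$. Hence
$$\Big\|S\sum_zv_zg(\cdot-z)\Big\|^2=v^\top\Delta_iv\,\|g\|^2,$$
which gives property 2. ∎

## Appendix C: Proof of Lemma 3

Write $D_jg=g(\cdot+s_j)-g$. Choose $\varphi\in C_c^\infty(Q)$ with $\sum_{z\in\Gamma}\varphi(\cdot+z)=1$. For $g\in L^2(U)$, define the periodic function $g^\sharp=\sum_{z\in\Gamma}(\varphi g)(\cdot+z)$. On $\Omega$,
$$g(x)-g^\sharp(x)=\sum_z\varphi(x+z)\big(g(x)-g(x+z)\big).$$
By (W2), each difference telescopes along a simple path in $\Omega\cap(x+\Gamma)$. All points of such paths differ from $x$ by elements of the finite set $\Gamma\cap(\Omega-\Omega)$. Thus
$$\|g-g^\sharp\|_{L^2(\Omega)}\le C\sum_{j=1}^d\|D_jg\|_{L^2(\Omega)}. \tag{12}$$
The set $Q$ consists of $2^d$ period cells, so integrals of periodic functions over $Q$ are translation invariant.

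### Case II

Let $\psi$ be affine with $\psi(s_j)=\log m_j$ for $j\le d$. Put $g=e^\psi f$ and $\tilde m_j=m_je^{-\psi(s_j)}$. Then
$$(Sf)_j-(Sf)_0=m_0e^{-\psi}\big(\tilde m_jg(\cdot+s_j)-g\big).$$
Since $\tilde m_j=1$ for $j\le d$, (12) gives $\|g-g^\sharp\|_{L^2(\Omega)}\le C\|Sf\|$. Choose $j$ with $\tilde m_j\ne1$. Both $Q$ and $Q+s_j$ lie in $\Omega$, so
$$|\tilde m_j-1|\,\|g^\sharp\|_{L^2(Q)}\le\|\tilde m_jg^\sharp(\cdot+s_j)-g^\sharp\|_{L^2(Q)}\le C\|Sf\|.$$
This bounds $f$ on $\Omega$. One more difference bounds it on each $\Omega+s_l$. Therefore
$$\|f\|_{L^2(U)}\le C\|Sf\|. \tag{13}$$
As a finite-rank perturbation of $S$, the operator $A$ has closed range.

Suppose that $Af=0$. Then $m_jf(\cdot+s_j)-m_0f$ equals a constant $c_j$ on $\Omega$. For small $y$, the function $f(\cdot+y)-f$ satisfies the corresponding homogeneous equations on the set $tQ$ of (W1). The proof of (13) used only (W2) and the inclusions $Q+s_j\subset\Omega$, and both hold with $tQ$ in place of $\Omega$. So $f(\cdot+y)=f$ on $tQ$ for all small $y$, and $f$ is constant there.

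Subtract this constant, which $A$ annihilates. Evaluation on $Q$ now gives $c_j=0$, so $Sf=0$ and $f=0$. Hence $\ker A$ consists of the constants. Take $B$ to be the bounded pseudoinverse of $A$, let $\ell$ project onto the constants, and set $\rho=\hat\rho=0$.

### Case I

Let $\ell_1f$ be the linear function whose value at $s_j$ is the mean of $D_jf$ over $\Omega$, for $1\le j\le d$. Put $g=f-\ell_1f$, and let $c_j$ be the mean of $D_jg$. Thus $c_j=0$ for $j\le d$.

The function $m_0D_jg$ differs from $(Af)_j-(Af)_0$ by a constant, so $\|D_jg-c_j\|_{L^2(\Omega)}\le C\|Af\|$. By (12) and (W1),
$$\|g-g^\sharp\|_{L^2(\Omega)}+\sum_j\|D_jg^\sharp-c_j\|_{L^2(Q)}\le C\|Af\|.$$
Since $D_jg^\sharp$ has mean zero on $Q$, both $|c_j|$ and $\|D_jg^\sharp\|_{L^2(Q)}$ are at most $C\|Af\|$. The identity
$$(g-g^\sharp)(\cdot+s_j)=g-g^\sharp+D_jg-D_jg^\sharp$$
then extends the bound on $g-g^\sharp$ to $U$. Write $g^\sharp=\sum_kg_ke_k$. Parseval's identity gives
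$$\|g-g^\sharp\|_{L^2(U)}^2+\sum_k\sigma_k|g_k|^2\le C\|Af\|^2. \tag{14}$$
Multiplication by $\varphi$ followed by periodization is bounded in $H^\beta$, so $\sum_k|k|^{2\beta}|g_k|^2\le C$ on $\mathcal F$.

For $0<t<1$, define
$$\rho f=\sum_{k\ne0,\ \sigma_k<t}g_ke_k,\qquad \ell f=\ell_1f+g_0.$$
By (14), $\|f-\rho f-\ell f\|\le Ct^{-1/2}\|Af\|$. A linear map dominated by $A$ in this way factors through $A$: define the factor on the range of $A$, extend it by continuity, and set it to zero on the orthogonal complement. This gives $B$.

In the same way, (14) gives $(\sqrt{\sigma_k}\,g_k)_k=B'Af$ for a bounded map $B':\mathcal H\to\ell^2$ independent of $t$. For almost every geometry, $\sigma_k>0$ for all $k\neq0$. Set
$$\hat\rho=\operatorname{Re}\sum_{0<|k|_\infty\le M,\ \sigma_k<t}\sigma_k^{-1/2}(B'Z)_k\,e_k.$$
With $C$ independent of $t$ and $M$,
$$\mathbb E\|\hat\rho-\rho f\|^2\le CM^{-2\beta}+\frac Cn\Xi(M,t),\qquad \Xi(M,t)=\sum_{0<|k|_\infty\le M,\ \sigma_k<t}\sigma_k^{-1}.$$
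Take $M=M_0n^{1/(2\beta+d)}$. Choosing $M_0$ large and then $t$ small proves the lemma, provided that
$$\lim_{t\to0}\limsup_{M\to\infty}M^{-d}\,\Xi(M,t)=0\quad\text{for almost every }(\alpha_1,\dots,\alpha_q). \tag{15}$$

It suffices to prove (15) along dyadic $M$. Draw the $\alpha_i$ independently and uniformly modulo one. For $k\ne0$, the point $\theta_k=(k\cdot\alpha_i)_i$ is uniform on the torus $\mathbb T^q$. Since $\sigma(\theta)\asymp|\theta|^2$ near its only zero and $q\ge3$, the function $\sigma^{-5/4}$ is integrable. Markov's inequality and Borel–Cantelli show that, almost surely,
$$\sum_{0<|k|_\infty\le M}\sigma_k^{-5/4}\le M^d\log^2M$$
for all large dyadic $M$. Put $t_M=(\log M)^{-12}$. The terms with $\sigma_k<t_M$ therefore contribute at most $t_M^{1/4}M^d\log^2M=M^d/\log M$ to $\Xi(M,t)$.

For the other terms, take $M$ so large that $t_M\le t/2$, and define
$$F_M=\frac1{\sigma+t_M}-\frac1{\sigma+t}\ge0.$$
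Where $t_M\le\sigma<t$, we have $\sigma^{-1}\le8F_M$. Moreover, $\|F_M\|_{H^q(\mathbb T^q)}\le Ct_M^{-q-1}$.

Let $\pi_M$ be the empirical measure of the points $\theta_k$ with $|k|_\infty\le M$. Its Fourier coefficient at $z\ne0$ is the average over $k$ of $\exp(-2\pi i\,k\cdot\sum_lz_l\alpha_l)$. The sum $\sum_lz_l\alpha_l$ is uniform on $\mathbb T^d$, so this coefficient has second moment $(2M+1)^{-d}$. Hence
$$\mathbb E\|\pi_M-\mathrm{Leb}\|_{H^{-q}}^2\le CM^{-d}.$$
By Borel–Cantelli, almost surely this norm is at most $M^{-1/4}$ for all large dyadic $M$. On that event, for every $t$,
$$\int F_M\,d\pi_M=\int F_M\,d\theta+o(1)\le\int\frac{t}{\sigma(\sigma+t)}\,d\theta+o(1).$$
The last integral tends to zero as $t\to0$, by dominated convergence. This proves (15). ∎
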